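# Interior Tomography by Whole-image Total Variation: Rough Edges Are Visible

Claude

*Autonomous unpublished manuscript*

**Abstract:** The exactness theorems of interior tomography measure total variation (TV) inside the region of interest (ROI), although the unknown in an iterative reconstruction is the whole image. We ask what happens when the TV of the whole image is minimized. The answer depends on which edges a null function of bounded variation can have. We show that, apart from tangency to the ROI, these are exactly the edges whose tangent lines miss the ROI and whose flatness numbers satisfy the Dini condition $\int_0^1\beta(x,r)\,dr/r<\infty$. Consequently, a piecewise constant object with generic $C^1$ edges is recovered exactly, in the entire plane, from the rays through an arbitrarily small ROI. For differential data we also find the limit of the minimal TV as the ROI shrinks. If the edges are $C^{1,\alpha}$ and almost nowhere radial, the reconstruction tends to zero. For a phantom with an elliptical outline it is wrong for every interior ROI.

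## 1. Introduction

Soft tissue absorbs x-rays weakly but refracts them measurably. Up to a constant factor, a grating interferometer records the derivative $\partial_sRf$ of the projections of the refractive index decrement $f$. Propagation-based imaging leads to the second derivative. When the specimen is wider than the beam, these data are available only for rays through a region of interest (ROI).

The interior problem has a large null space [2]; Hägg recently characterized the convex geometries in which it is nontrivial [3]. For attenuation data, a piecewise constant or polynomial ROI is nevertheless recovered by minimizing total variation (TV) or a higher-order analogue [4-6]. Cong and Wang treated differential phase-contrast data [1], and this line of work is reviewed in [7]. Later results include stability for a polynomial ROI [8], generalized TV along chords [9], and uniqueness by unique continuation [10].

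The exactness theorems for TV measure the variation inside the ROI only, where null functions are analytic. However, the rays cross the whole specimen, so the unknown image must cover all of it. The optimization model in [1, Eq. (17)] sums over the pixel array with no restriction to the ROI indicated. Outside the ROI a null function can jump, and it can lower the TV by cancelling an edge of the object. Which edges can be cancelled, and when is whole-image TV minimization exact?

The closest earlier answer is Quinto's visibility principle [12]: a singularity is stably visible when the corresponding tangent line is measured. It does not say whether a jump with an unmeasured tangent can be cancelled at a finite cost in TV. The bias of TV in problems with large null spaces has been addressed by weighting [11]. Rough edges have been studied in connection with the resolution of discrete Radon inversion [13]. To our knowledge, the edges of null functions have not been characterized.

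In this paper, we show that the characterization involves a second condition besides the direction of the tangent: Jones' flatness numbers [14] must be summable over scales. Theorem 1 proves necessity and Theorem 3 proves sufficiency. It follows that whole-image TV minimization is exact for rough objects, including generic $C^1$ ones (Theorem 2 and Corollary 1). It collapses for smooth objects when the data are differential and the ROI is small (Theorem 4 and Corollary 2). Our one-dimensional tools adapt Dorronsoro's square function estimate [15] and the splitting method of Marcinkiewicz, Stein and Zygmund [16, Ch. VIII].

## 2. Whole-image Total Variation Theory

Let $\Omega_a=\{x\in\mathbb R^2:|x|<a\}$ be the ROI, and write

$$Rf(s,\theta)=\int_{\mathbb R}f(s\theta+t\theta^\perp)\,dt. \tag{1}$$

Fix an integer $k\ge0$. The *data* of $f$ are the distribution $\partial_s^kRf$ on $(-a,a)\times S^1$. Thus $k=0$ gives attenuation data and $k=1$ differential phase-contrast data. A *null function* is a real $u\in BV(\mathbb R^2)$ whose data vanish. We put $\mathrm{TV}(f)=|Df|(\mathbb R^2)$.

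We use the following standard facts [17, Ch. 3]. A Borel set is *rectifiable* if countably many $C^1$ arcs cover it up to zero length. On such sets, "almost every" refers to the length $\mathcal H^1$, and the unit normal $\nu$ is defined almost everywhere up to sign. The jump set $J_f$ of a BV function is rectifiable, and

$$Df=\nabla f\,dx+D^cf+D^jf,\qquad D^jf=[f]\,\nu\,\mathcal H^1|_{J_f}.$$

The first two parts give no mass to rectifiable sets. We write $f\in SBV$ if $D^cf=0$, and call $f$ *piecewise constant* if $Df=D^jf$.

For a continuous function $\phi$ on $\mathbb R$, define

$$\beta_\phi(t,r)=\inf_{L\text{ affine}}\frac1{r^2}\int_{t-r}^{t+r}|\phi-L|,\qquad B\phi(t)=\int_0^1\beta_\phi(t,r)\frac{dr}r,\qquad d\mu=\frac{dt\,dr}r. \tag{2}$$

Both $\beta_\phi$ and $B\phi$ are subadditive in $\phi$. If $(t-r,t+r)\subset(t'-r',t'+r')$, then $\beta_\phi(t,r)\le(r'/r)^2\beta_\phi(t',r')$. In particular, sums over dyadic scales are comparable to integrals against $dr/r$.

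The least-squares affine fit to $\phi$ on $(t-r,t+r)$ is

$$L_{t,r}(t+rz)=\frac12\int_{-1}^1(1+3zw)\,\phi(t+rw)\,dw. \tag{3}$$

This projection is bounded on $L^1$, so it attains the infimum in Eq. (2) up to a constant factor. For Lipschitz $\phi$ its slope is $\frac34\int_{-1}^1(1-w^2)\phi'(t+rw)\,dw$, which is at most $\mathrm{Lip}\,\phi$ in modulus. Telescoping the fits at scales $r,2r,\dots,2^nr$ gives

$$\int_{|y-t|<2^nr}|\phi-L_{t,r}|\,dy\le C4^nr^2\sum_{i=0}^n\beta_\phi(t,2^ir),$$

and hence

$$\frac1{r^2}\int_{\mathbb R}\frac{|\phi(y)-L_{t,r}(y)|}{(1+|y-t|/r)^3}\,dy\le C\sum_{n\ge0}2^{-n}\beta_\phi(t,2^nr). \tag{4}$$

For a compact $K\subset\mathbb R$ and $r_0\le1$, let $d(t)=\mathrm{dist}(t,K)$ and $S(K,r_0)=\{(t,r):0<r\le r_0,\ d(t)\le r\}$. Suppose that $|\phi|\le Cd$ wherever $d\le2$. Taking $L=0$ in Eq. (2) and using Fubini's theorem, we obtain the Marcinkiewicz estimate

$$\int_KB\phi\,dt+\iint_{S(K,1)}\beta_\phi\,d\mu\le C'\int_{0<d(y)\le2}d(y)\int_{d(y)/2}^\infty\frac{dr}{r^2}\,dy<\infty. \tag{5}$$

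**Lemma 1.** If $\phi_1,\phi_2$ are continuous and differentiable almost everywhere, then $B(\phi_1-\phi_2)<\infty$ almost everywhere on $\{\phi_1=\phi_2\}$.

**Proof**: Let $\phi=\phi_1-\phi_2$. Every zero of $\phi$ at which it is differentiable lies in one of the compact sets

$$K_n=\{|t|\le n:\ |\phi(y)|\le n|y-t|\text{ for }|y-t|\le2\}.$$

Eq. (5) applies to each of them. ∎

For a $C^1$ arc $\Gamma$ and $x\in\Gamma$, define

$$\beta_\Gamma(x,r)=\inf_{\text{lines }\ell}\frac1{r^2}\int_{\Gamma\cap\{|y-x|<r\}}\mathrm{dist}(y,\ell)\,d\mathcal H^1(y). \tag{6}$$

We call $x$ **tame** if $\int_0^1\beta_\Gamma(x,r)\,dr/r<\infty$, and **rough** otherwise. All points of a $C^{1,\alpha}$ arc, $\alpha>0$, are tame.

Suppose that $\Gamma$ is the graph of $\phi\in C^1$ near $x=(t,\phi(t))$, in some rotated coordinates. The optimal lines in Eq. (6) tend to the tangent as $r\to0$, so distances to them are comparable to vertical distances. Thus $\beta_\Gamma(x,r)\le C\beta_\phi(t,r)$ and $\beta_\phi(t,r)\le C\beta_\Gamma(x,Cr)$ for small $r$. Therefore $x$ is tame exactly when $B\phi(t)<\infty$.

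Two $C^1$ arcs have the same tangent at almost every common point. By Lemma 1, they also agree almost everywhere on which common points are tame. Hence "tame" and "rough" are well defined almost everywhere on any rectifiable set.

Fix a nonzero real even function $\psi$ with $0\le\hat\psi\in C_c^\infty(\{1<|\xi|<2\})$, and put

$$W(t,r)=\frac1{r^2}\int\phi(y)\,\psi\Big(\frac{y-t}r\Big)dy. \tag{7}$$

**Lemma 2.** Let $\phi\in C_c^1(\mathbb R)$.

(1) If $\iint_{S(K,r_0)}|W|\,d\mu<\infty$, then $B\phi<\infty$ almost everywhere on $K$.

(2) Up to a null set, $\{B\phi<\infty\}$ is covered by countably many compact sets, on each of which $\phi$ equals a compactly supported function $\tilde\phi$ with $\mathrm{Lip}\,\tilde\phi\le\mathrm{Lip}\,\phi$ and $\iint_{\mathbb R\times(0,\infty)}\beta_{\tilde\phi}\,d\mu<\infty$.

**Proof**: (1) Choose a real even $\omega\in C_c^\infty(-\frac12,\frac12)$ with $\int_0^\infty\hat\psi(r)\hat\omega(r)\,dr/r=1$. The function $W$ is bounded, because $\phi$ is Lipschitz and $\int\psi=0$. Calderón's formula reads

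$$\phi(y)=\phi_0(y)+\iint_{r\le r_0}W(t,r)\,\omega\Big(\frac{y-t}r\Big)d\mu, \tag{8}$$

where $\phi_0$ has compact spectrum and is therefore smooth. Let $\phi_1$ be the part of the integral over $S(K,r_0)$, and $\phi_2$ the rest.

We have $\beta_\omega(t,r)\le C\min(r,r^{-2})$, and $\beta_\omega=0$ for $|t|>r+\frac12$. So $\iint\beta_\omega\,d\mu$ is finite. This integral is unchanged when $\omega$ is replaced by $\omega((\cdot-t)/r)$. By subadditivity,

$$\int B\phi_1\,dt\le C\iint_{S(K,r_0)}|W|\,d\mu<\infty.$$

A pair $(t,r)$ contributing to $\phi_2(y)$ has $d(t)>r$ and $|y-t|<r/2$, so $r<2d(y)$. Hence $|\phi_2|\le Cd$, and Eq. (5) applies to $\phi_2$.

(2) Let $E_N=\{|t|\le N:B\phi(t)\le N\}$. By the Lebesgue density theorem, almost all of $E_N$ is covered by countably many compact sets $K$ with the following property: for some $r_0\le\frac13$, we have $|E_N\cap(t_0-r,t_0+r)|\ge r$ whenever $t_0\in K$ and $r\le r_0$.

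For $(t,r)\in S(K,r_0)$, average the inequality $\beta_\phi(t,r)\le9\beta_\phi(t',3r)$ over $t'\in E_N\cap(t-2r,t+2r)$. This gives

$$\iint_{S(K,r_0)}\beta_\phi\,d\mu\le36\int_{E_N}B\phi\,dt<\infty.$$

Add to $K$ one point on each side, far from $K$ and from $\operatorname{supp}\phi$. The left side is unchanged. Let $\tilde\phi$ equal $\phi$ on $K$, interpolate affinely across the bounded gaps, and vanish on the two unbounded gaps.

Then $\mathrm{Lip}\,\tilde\phi\le\mathrm{Lip}\,\phi$ and $|\tilde\phi-\phi|\le Cd$. By Eq. (5), $\beta_{\tilde\phi}$ is integrable on $S(K,r_0)$. It vanishes where $r<d(t)$. The scales $r>r_0$ are controlled by $\int\beta_{\tilde\phi}(t,r)\,dt\le2\|\tilde\phi\|_1/r$. ∎

The next lemma is the form of the visibility principle [12] that we need.

**Lemma 3.** Let $u$ be a null function and $|x_0\cdot\theta_0|<a$. There are a neighborhood $U$ of $x_0$ and an open cone $V=-V\subset\mathbb R^2\setminus\{0\}$ containing $\theta_0$ such that

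$$\frac1{r^2}\Big|\int u(y)\,\Psi\Big(\frac{y-x}r\Big)dy\Big|\le Cr\qquad(x\in U,\ 0<r\le1), \tag{9}$$

uniformly for $\hat\Psi$ in any bounded subset of $C_c^\infty(V)$.

**Proof**: Choose $U$, $V$ and $c>0$ with $|x\cdot\theta|\le a-c$ for $x\in U$ and unit vectors $\theta\in V$. Fourier inversion gives $\Psi(y)=\int_{S^1}q(y\cdot\theta,\theta)\,d\theta$, where

$$q(s,\theta)=(2\pi)^{-2}\int_0^\infty\hat\Psi(\sigma\theta)e^{i\sigma s}\sigma\,d\sigma.$$

This function decreases rapidly in $s$, has vanishing moments, and is zero for $\theta\notin V$. The integral in Eq. (9) equals $\iint Ru(s,\theta)\,q((s-x\cdot\theta)/r,\theta)\,ds\,d\theta$.

On $(-a,a)$, the function $Ru(\cdot,\theta)$ is a polynomial of degree less than $k$ (zero if $k=0$), with coefficients $O(\|u\|_1)$. Subtracting this polynomial on all of $\mathbb R$ does not change the integral. What remains is supported where $|s-x\cdot\theta|\ge c$, and the decay of $q$ gives Eq. (9). ∎

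**Theorem 1.** If $u$ is a null function, then almost every $x\in J_u$ satisfies $|x\cdot\nu(x)|\ge a$ and is tame.

**Proof**: Suppose first that $x\in J_u$ and $|x\cdot\nu|<a$. As $r\to0$, the functions $u(x+r\,\cdot)$ converge in $L^1_{\rm loc}$ to a nonconstant step function with normal $\nu$. The averages of $|u|$ over all disks centered at $x$ are bounded, so they also converge as tempered distributions. The spectrum of the step function is the whole line $\mathbb R\nu$. This contradicts Lemma 3 with $\theta_0=\nu$.

To prove tameness, it suffices to work near an interior point $x_0$ of a $C^1$ arc $\Gamma$. The directions $\theta_0$ with $|x_0\cdot\theta_0|<a$ form a nonempty open set. Choose one that is not normal to $\Gamma$ at $x_0$, and rotate so that $\theta_0=(1,0)$. Take $U,V$ from Lemma 3. Near $x_0$, the arc coincides with the graph of some $\phi\in C_c^1(\mathbb R)$ over a compact interval $I$. We choose $I$ so that this part of the graph lies in $U$.

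*Step 1: $u$ is two-valued near $\Gamma$, up to errors summable over scales.* Let $v(y)=u(y_1,y_2+\phi(y_1))$, which belongs to $BV(\mathbb R^2)$. Let $c^\pm(t,r)$ be the mean of $v$ over

$$Q^\pm=\{|y_1-t|<r,\ 0<\pm y_2<r\},$$

and define

$$\alpha(t,r)=\frac1{r^2}\int_{Q^+\cup Q^-}|y_2|\,d|Dv|,\qquad\tilde\alpha(t,r)=\sum_{n\ge0}2^{-n}\alpha(t,2^nr).$$

By Fubini's theorem,

$$\iint\tilde\alpha\,d\mu=2\iint\alpha\,d\mu=2\int_{y_2\ne0}|y_2|\int_{|y_2|}^\infty\frac{2\,dr}{r^2}\,d|Dv|\le4\,\mathrm{TV}(v). \tag{10}$$

For $g\in BV(0,r)$, comparing $g(\tau)$ with $g(\tau+r/2)$ gives $\int_0^{r/2}|g|\le\int_{r/2}^r|g|+\int_0^r\tau\,d|Dg|$. Apply this on vertical lines, together with the Poincaré inequality on the outer half of $Q^\pm$. The result is $\int_{Q^\pm}|v-c^\pm|\le Cr^2\alpha(t,r)$. Telescoping as for Eq. (4), we obtain

$$\sum_\pm\frac1{r^2}\int_{\pm y_2>0}\frac{|v(y)-c^\pm(t,r)|}{(1+|y-(t,0)|/r)^3}\,dy\le C\tilde\alpha(t,r). \tag{11}$$

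*Step 2: the data see the wavelet coefficients of $\phi$.* Let $L=L_{t,r}$ have slope $\ell$, and put $e=(\phi-L)/r$. Choose a Schwartz function $\chi$ with $\chi(0)=1$ and with $\hat\chi$ supported in a small interval around zero. Set

$$\Psi(z)=\psi(z_1)\chi(z_2-\ell z_1),\qquad\text{so that}\qquad\hat\Psi(\xi)=\hat\psi(\xi_1+\ell\xi_2)\hat\chi(\xi_2).$$

Since $|\ell|\le\mathrm{Lip}\,\phi$, these transforms form a bounded subset of $C_c^\infty(V)$ if the interval is small enough. For small $r$ and $\mathrm{dist}(t,I)\le r$, Eq. (9) at $x=(t,L(t))$ becomes

$$\frac1{r^2}\int v(y)\,\psi\Big(\frac{y_1-t}r\Big)\chi\Big(\frac{y_2}r+e(y_1)\Big)dy=O(r). \tag{12}$$

Because $|e(y_1)|\le C(1+|y_1-t|/r)$, this test function is bounded by a multiple of the weight in Eq. (11). We may therefore replace $v$ by $c^-+(c^+-c^-)1_{y_2>0}$, with an error $O(\tilde\alpha)$.

The constant $c^-$ contributes nothing, since $\int\psi=0$. For the other term, integrate in $y_2$ and use $\int_e^\infty\chi=\int_0^\infty\chi-e+O(e^2)$, which holds for all real $e$. As $\psi$ annihilates affine functions, the contribution is $(c^+-c^-)(-W+O(\gamma))$, where

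$$\gamma(t,r)=\int|\psi(z)|\,e(t+rz)^2\,dz.$$

Hence, wherever $c^+\ne c^-$,

$$|W|\le C\gamma+\frac{C(\tilde\alpha+r)}{|c^+-c^-|}. \tag{13}$$

*Step 3: the quadratic error is summable.* By Eq. (3), the function $t\mapsto(\phi-L_{t,r})(t+rz)$ is obtained from $\phi$ by the Fourier multiplier $M_z(r\xi)$, where

$$M_z(\xi)=e^{iz\xi}-\frac12\int_{-1}^1(1+3zw)e^{iw\xi}dw,\qquad|M_z(\xi)|\le C(1+|z|)^2\min(\xi^2,1).$$

Since $\int_0^\infty\min(r^4\xi^4,1)\,r^{-3}dr=\xi^2$, Plancherel's theorem gives

$$\iint\gamma\,d\mu\le C\|\phi'\|_2^2. \tag{14}$$

*Step 4: conclusion.* Consider the compact sets

$$K_n=\{t_0\in I:\ |c^+(t,r)-c^-(t,r)|\ge1/n\text{ whenever }|t-t_0|\le r\le1/n\}.$$

For almost every $t_0\in I$ with $(t_0,\phi(t_0))\in J_u$, the jump direction is normal to $\Gamma$. At such a point $|c^+-c^-|\to|[u]|>0$ as $r\to0$ with $|t-t_0|\le r$. So $t_0\in K_n$ for large $n$. By Eqs. (10), (13) and (14), $W$ is $\mu$-integrable on $S(K_n,1/n)$ for large $n$. Lemma 2(1) gives $B\phi<\infty$ almost everywhere on $K_n$. ∎

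Theorem 1 yields exact reconstruction of the whole object.

**Theorem 2.** Let $f\in BV(\mathbb R^2)$ be piecewise constant. Suppose that almost every point of $J_f$ either is rough or has a tangent line meeting $\Omega_a$. Then every $h\in BV(\mathbb R^2)$ with the same data as $f$ satisfies

$$\mathrm{TV}(h)=\mathrm{TV}(f)+\mathrm{TV}(h-f). \tag{15}$$

In particular, $f$ is the unique minimizer of whole-image TV. The same holds for anisotropic TV.

**Proof**: The difference $u=h-f$ is a null function. By Theorem 1, $J_u\cap J_f$ has zero length, so $|Du|(J_f)=0$. Since $Df$ is carried by $J_f$, the measures $Df$ and $Du$ are mutually singular. Their variations therefore add, for any norm on $\mathbb R^2$. Finally, $\mathrm{TV}(u)=0$ forces the integrable function $u$ to vanish. ∎

Next, we show that rough edges exist and are typical among $C^1$ curves.

**Lemma 4.** For $p>\frac12$, the function

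$$\Phi_p(t)=\sum_{j\ge1}j^{-p}2^{-j}\cos(2^jt) \tag{16}$$

is locally absolutely continuous. If $p>1$, then $B\Phi_p<\infty$ everywhere. If $p\le1$, then $B\Phi_p=\infty$ everywhere.

**Proof**: The derivative is in $L^2_{\rm loc}$ by Parseval's identity. The $j$-th term has $\beta\le Cj^{-p}\min(2^jr,(2^jr)^{-1})$, so $B\Phi_p\le C\sum j^{-p}$.

Conversely, use in Eq. (7) a Schwartz function whose transform is supported in $(\frac12,2)$ and equals $1$ at $1$. The resulting coefficient at $r=2^{-j}$ has modulus $j^{-p}/2$. By Eq. (4), $j^{-p}\le C\sum_n2^{-n}\beta_{\Phi_p}(t,2^{n-j})$. Sum over $j$ and use $\beta_{\Phi_p}\le C/r$ at large scales. This gives $\sum j^{-p}\le C(1+B\Phi_p(t))$. ∎

**Corollary 1.** The curves that are rough almost everywhere form a dense $G_\delta$ subset of the space of $C^1$ embeddings of $\mathbb R/\mathbb Z$ in the plane. Any linear combination of indicators of domains bounded by such curves is the unique whole-image TV minimizer, for every position and radius of the ROI and every $k$.

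**Proof**: For an embedding $\gamma$ with image $\Gamma$, let $\mathcal B(\gamma,t)=\int_0^1\beta_\Gamma(\gamma(t),r)\,dr/r$. The infimum in Eq. (6) may be restricted to the compact family of lines meeting the closed disk. Fatou's lemma then shows that $\mathcal B$ is lower semicontinuous, and that the sets

$$\mathcal U_n=\{\gamma:\ |\{t:\mathcal B(\gamma,t)>n\}|>1-1/n\}$$

are open. Their intersection is the set of curves that are rough almost everywhere.

For density, cut a given curve into finitely many arcs, each the graph of a $C^1$ function $\phi$ over an interval $I$. By Lusin's $C^1$ approximation theorem, some $\phi_*\in C_c^1(\operatorname{int}I)$ equals $\Phi_1$ outside an arbitrarily small subset of $I$. By Lemmas 1 and 4, $B\phi_*=\infty$ almost everywhere outside that subset.

At a point where $B\phi_*=\infty$, the quantity $B(\phi+\varepsilon\phi_*)$ is finite for at most one $\varepsilon$. So, for all but countably many $\varepsilon$, it is infinite at almost every such point. Making this perturbation on each arc with small $\varepsilon$ gives a nearby embedding in $\mathcal U_n$. Baire's theorem and Theorem 2 complete the proof. ∎

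We now turn to the converse of Theorem 1. The first lemma removes the visible part of a tame edge without changing its jump. The second corrects the remaining smooth data within a bounded support.

**Lemma 5.** Let $\phi$ be compactly supported, with $\mathrm{Lip}\,\phi\le\delta$ and $\iint\beta_\phi\,d\mu<\infty$. Let $G$ be the indicator of $\{x_2>\phi(x_1)\}$. There is a real $G_1\in W^{1,1}(\mathbb R^2)$ such that the spectrum of $G-G_1$ lies in $\{|\xi|\le2\}\cup\{|\xi_1|\le3\delta|\xi_2|\}$.

**Proof**: Let $\sigma$ be real, even, homogeneous of degree zero and smooth away from the origin, with $\sigma=0$ for $|\xi_1|\le2\delta|\xi_2|$ and $\sigma=1$ for $|\xi_1|\ge3\delta|\xi_2|$. Let $\zeta$ be a radial cutoff equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. Define

$$\hat\Psi(\xi)=\sigma(\xi)\big(\zeta(\xi/2)-\zeta(\xi)\big),\qquad\Psi_r=r^{-2}\Psi(\cdot/r).$$

Convolution with $\Psi_r$ annihilates the indicator of any half-plane whose boundary has slope at most $\delta$ in modulus. In $G*\Psi_r(t,x_2)$ we may thus replace $G$ by $G-1_{\{y_2>L_{t,r}(y_1)\}}$. Integrate the absolute value in $x_2$, use Eq. (4), and then integrate in $t$. The same argument applies to $\nabla\Psi$, and we obtain

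$$r^{-1}\|G*\Psi_r\|_1+\|\nabla(G*\Psi_r)\|_1\le C\sum_{n\ge0}2^{-n}\int\beta_\phi(t,2^nr)\,dt.$$

Hence $G_1=\sum_{j\ge0}G*\Psi_{2^{-j}}$ converges in $W^{1,1}$. Its transform is $\sigma(1-\zeta)\hat G$, which proves the claim. ∎

**Lemma 6.** Given $0<A'<A_0$ and $\eta>0$, there is $\varepsilon_0>0$ with the following property. Let $A\ge A_0$ and $0<a\le\varepsilon_0A$. Let $w\in L^1$ be real and vanish outside $\Omega_{A'}$, with $Rw$ smooth for $|s|<a+5\eta$. Then some real $w_1\in C_c^\infty(\Omega_A)$ has $Rw_1=Rw$ for $|s|<a$.

**Proof**: Write $Rw=\sum_mg_m(s)e^{im\varphi}$ with $\theta=(\cos\varphi,\sin\varphi)$, and put $n=|m|$. Let $\mathcal P_n$ be the polynomials of degree less than $n$, and let $\|\cdot\|_\infty$ be the maximum norm on $[-A,A]$. Each $g_m$ is supported in $[-A',A']$, is orthogonal to $\mathcal P_n$, and satisfies $\|g_m\|_1\le\|w\|_1$.

The complex ellipse $\mathcal E=\{A'\cos(\vartheta+i):\vartheta\in\mathbb R\}$ lies inside the ellipse $\{A_0\cos(\vartheta+i\kappa)\}$ for some $\kappa\in(0,1)$. Define $\lambda$ by $\lambda(A'\sinh1)^2=(1-\kappa)/2$. For $n\ge1$, let

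$$\chi_n=1_{[-a-2\eta,\,a+2\eta]}*\sqrt{\lambda n/\pi}\,e^{-\lambda ns^2}.$$

This function is entire, with $|\chi_n(z)|\le e^{\lambda n(\operatorname{Im}z)^2}$.

We use two estimates of Bernstein [18, 19]. First, $|q|\le e^{\kappa n}\|q\|_\infty$ on $\mathcal E$ for $q\in\mathcal P_n$. Second, an entire function bounded by $M$ on $\mathcal E$ is within $CMe^{-n}$ of $\mathcal P_n$ on $[-A',A']$. Together they show that $\chi_nq$ is within $Ce^{-(1-\kappa)n/2}\|q\|_\infty$ of $\mathcal P_n$ on that interval.

Choose smooth even cutoffs $\zeta_1,\zeta_2$ with values in $[0,1]$. The first equals $1$ for $|s|\le a$ and $0$ for $|s|\ge a+\eta$. The second equals $1$ for $|s|\le a+3\eta$ and $0$ for $|s|\ge a+4\eta$. Set

$$\tau_0=\zeta_1,\qquad\tau_n=\zeta_1+(\zeta_2-\zeta_1)\chi_n.$$

Then $\tau_n=1$ on $[-a,a]$, and $|\tau_n-\chi_n|\le Ce^{-\lambda\eta^2n}$ on $\mathbb R$. With $c=\min(\lambda\eta^2,(1-\kappa)/2)$, the orthogonality of $g_m$ gives

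$$\Big|\int\tau_ng_m\,q\,ds\Big|\le Ce^{-cn}\|q\|_\infty\qquad(q\in\mathcal P_n). \tag{17}$$

Let $\varrho\ge0$ be an even function in $C_c^\infty(\{a<|s|<A\})$, equal to $1$ for $2a\le|s|\le A-a$. Then $|q|\le a^{-1/2}\|q\|_{L^2(\varrho)}$ on $[-A,A]$ outside a set of measure $7a$. For $a/A\le1/7$, the Remez inequality [18] gives

$$\|q\|_\infty\le a^{-1/2}e^{5n\sqrt{7a/A}}\,\|q\|_{L^2(\varrho)}\qquad(q\in\mathcal P_n). \tag{18}$$

Choose $\varepsilon_0\le1/7$ with $5\sqrt{7\varepsilon_0}\le c/3$. Define $p_m\in\mathcal P_n$ by requiring $\int\varrho\,p_mq=\int\tau_ng_mq$ for all $q\in\mathcal P_n$. Taking $q=\bar p_m$ in Eqs. (17) and (18) gives $\|p_m\|_\infty\le Ce^{-cn/3}$. By Markov's inequality, each derivative of $p_m$ also decays exponentially in $n$.

The derivatives of $\tau_n$ grow polynomially in $n$, while those of $g_m$ decay rapidly on $|s|\le a+4\eta$. Therefore

$$g=\sum_m(\tau_{|m|}g_m-\varrho\,p_m)e^{im\varphi} \tag{19}$$

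is smooth. It is real, even in $(s,\theta)$, compactly supported in $|s|<A$, and equal to $Rw$ for $|s|<a$. By construction, $\int gs^jds$ is a homogeneous polynomial of degree $j$ in $\theta$ for every $j$. By Helgason's range and support theorems [20, Ch. I], such a function is the Radon transform of some $w_1\in C_c^\infty(\Omega_A)$. ∎

**Theorem 3.** Let $E\subset\Omega_{A'}$ be a rectifiable set that is tame almost everywhere. Let $b\in L^1(E)$ and $\varepsilon>0$.

(1) If $|x\cdot\nu|>a$ almost everywhere on $E$, there is a compactly supported $u\in SBV$ with $J_u\subset\Omega_{A'}$ and

$$Ru=0\ \text{ for }|s|<a,\qquad\big\|D^ju-b\,\nu\,\mathcal H^1|_E\big\|<\varepsilon. \tag{20}$$

(2) If $x\cdot\nu\ne0$ almost everywhere on $E$ and $A>A'$, then for some $a>0$ there is such a function with support in $\Omega_A$.

**Proof**: Put $a_0=a$ in case (1) and $a_0=0$ in case (2). Near a typical point of $E$ on a covering arc, rotate so that the normal there is vertical. We can find a disk $\Delta\subset\Omega_{A'}$ around the point and numbers $\delta,\eta>0$ such that

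$$|x\cdot\theta|>a_0+6\eta\qquad\text{for }x\in\Delta,\ \theta\in S^1,\ |\theta_1|\le4\delta|\theta_2|. \tag{21}$$

Locally, the arc is part of the graph of a $C_c^1$ function with Lipschitz constant at most $\delta$. By Lemma 2(2), almost all of $E$ is thus a countable disjoint union of pieces, each contained in such a disk and in the graph of a function $\phi$ satisfying the hypotheses of Lemma 5. By linearity and approximation, it suffices to treat $b$ carried by one piece.

Take $\nu$ to be the upward normal, changing the sign of $b$ where necessary. Extend $b$ by zero to the graph, and approximate it within $\varepsilon$ in $L^1$ of the graph by some $\zeta\in C_c^\infty(\Delta)$. Then $w=\zeta(G-G_1)$ is in $SBV$. Its jump measure is $\zeta\nu\mathcal H^1$ on the graph.

We claim that $Rw$ is smooth for $|s|<a_0+6\eta$. For $|\theta_1|<4\delta|\theta_2|$ it vanishes there, by Eq. (21). Near any direction with $|\theta_1|>3\delta|\theta_2|$, the transform $\hat w$ and all its derivatives decay rapidly, by Lemma 5 and the smoothness of $\zeta$. The Fourier slice theorem gives smoothness for those directions.

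Now apply Lemma 6. In case (1) take $A$ large. In case (2) take $A_0=A$ and $a\le\min(\eta,\varepsilon_0A)$. The function $u=w-w_1$ satisfies Eq. (20). ∎

For the rest of this section the data are differential, that is, $k\ge1$. Fix a support disk $\Omega_A$, and let $X$ be the space of BV functions vanishing outside it. For $f\in X$, the value of the reconstruction problem is

$$T_a(f)=\min\{\mathrm{TV}(h):h\in X,\ \partial_s^kRh=\partial_s^kRf\text{ for }|s|<a\}. \tag{22}$$

The minimum is attained, by compactness in BV. Each $T_a$ is a seminorm bounded by TV, and $T_a$ is nondecreasing in $a$. Hence $T_0=\lim_{a\to0}T_a$ is also a seminorm bounded by TV.

**Lemma 7.** The seminorm $T_0$ vanishes on $X\cap W^{1,1}(\mathbb R^2)$. If $A'<A$ and $f\in X\cap SBV$ has $D^jf$ carried by $\Omega_{A'}$, then $T_0(f)\le C\|D^jf\|$, where $C$ depends only on $A$ and $A'$.

**Proof**: By density, it suffices to prove the first claim for $f\in C_c^\infty(\Omega_A)$ with finitely many angular harmonics. The functions

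$$g^a(s,\theta)=\frac{Rf(as,\theta)-Rf(0,\theta)}a$$

are even and stay bounded in $C^\infty([-2,2]\times S^1)$ as $a\to0$. Multiply them by an even cutoff supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. Restore the moment conditions as in Eq. (19), with a fixed $\varrho$ supported in $1<|s|<2$.

Only finitely many harmonics occur, so the resulting functions remain bounded in $C^\infty$. They equal $Rh^a$ for some $h^a\in C_c^\infty(\Omega_2)$, and the $h^a$ are bounded in $H^1$ by the Fourier slice theorem. For $2a<A$, the function $h(x)=h^a(x/a)$ belongs to $X$ and satisfies

$$Rh(s,\theta)=Rf(s,\theta)-Rf(0,\theta)\ \text{ for }|s|<a,\qquad\mathrm{TV}(h)=a\,\mathrm{TV}(h^a)=O(a).$$

Since $k\ge1$, it has the same data as $f$. So $T_0(f)=0$.

For the second claim, we show that any finite measure $b\nu\mathcal H^1|_E$, with $E\subset\Omega_{A'}$ rectifiable, is the jump part of some $F\in X\cap SBV$ with

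$$\mathrm{TV}(F)\le C\|b\|_1. \tag{23}$$

Split $E$ into disjoint pieces lying on rotated $C^1$ graphs of slope at most one. By Gagliardo's theorem [21], every $L^1$ function on such a graph is the trace of a $W^{1,1}$ function above the graph, with comparable norm. Apply this to $b$ on each piece, with the appropriate sign, and extend by zero below the graph. Sum, and multiply by a fixed cutoff supported in $\Omega_A$ and equal to $1$ on $\Omega_{A'}$. This gives $F$.

If we choose $D^jF=D^jf$, then $f-F\in X\cap W^{1,1}$. Hence $T_0(f)=T_0(F)\le C\|D^jf\|$. ∎

**Theorem 4.** Let $k\ge1$, and let $f\in SBV$ have compact support in $\Omega_A$. Let $P$ be the set of points of $J_f$ that are rough or satisfy $x\cdot\nu=0$. Then

$$\lim_{a\to0}T_a(f)=\inf\{\mathrm{TV}(h):h\in X,\ Dh|_P=Df|_P\}. \tag{24}$$

In particular, the limit is zero if and only if $P$ has zero length.

**Proof**: If $h$ has the same data as $f$ for some $a>0$, then $|D(h-f)|(P)=0$ by Theorem 1. So the left side of Eq. (24) is at least the right side.

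For the reverse inequality, choose $A'<A$ with $\operatorname{supp}f\subset\Omega_{A'}$. Take $F$ as in Eq. (23) with $D^jF=Df|_P$. Apply Theorem 3(2) to $E=J_f\setminus P$ and $b=[f]$. It gives $u\in X\cap SBV$ with $T_0(u)=0$ and $\|D^j(f-F-u)\|<\varepsilon$. By Lemma 7, $T_0(f-F)\le C\varepsilon$. Since $\varepsilon$ is arbitrary, $T_0(f)=T_0(F)$.

Now let $h$ be admissible in Eq. (24), and put $v=h-F$. Then

$$\mathrm{TV}(h)=|Df|(P)+\|Dv+\nabla F\,dx\|.$$

Shrink $v$ slightly and mollify it, with both operations tending to the identity, to get $v_n\in C_c^\infty(\Omega_A)$. Then $\nabla v_n=\Pi_nDv$, where the operators $\Pi_n$ have norm at most one on measures and converge strongly to the identity on $L^1$. By Lemma 7,

$$T_0(F)=T_0(F+v_n)\le|Df|(P)+\|\nabla v_n+\nabla F\|_1\le\mathrm{TV}(h)+\|\nabla F-\Pi_n\nabla F\|_1.$$

Letting $n\to\infty$ proves Eq. (24). Its right side is at least $|Df|(P)$, and it is zero when $|Df|(P)=0$. ∎

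**Corollary 2.** Let $k\ge1$, and let $f\ne0$ be in $SBV$ with compact support in $\Omega_A$. Suppose that its edges lie on countably many $C^{1,\alpha}$ arcs, and that $x\cdot\nu\ne0$ almost everywhere on $J_f$. Then the minimizers in Eq. (22) tend to zero in BV as $a\to0$. For all small $a$, no minimizer agrees with $f$ on any nonempty open subset of the ROI.

**Proof**: The first claim follows from Theorem 4. For small $a$ and any minimizer $h$, the null function $u=h-f$ is therefore nonzero. With $\Lambda=(-\Delta)^{1/2}$ and $R^*$ the backprojection, we have

$$\Lambda\Delta^ku=-\frac1{4\pi}R^*\partial_s^{2k+2}Ru=0\quad\text{in }\Omega_a.$$

As in [10], we use the unique continuation theorem [22]: an element $v$ of any Sobolev space $H^r(\mathbb R^2)$ is zero if $v$ and $\Lambda v$ vanish on a common nonempty open set. If $u$ vanished on an open subset of the ROI, then $\Delta^ku=0$ everywhere. Compact support would give $u=0$, a contradiction. ∎

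By Fubini's theorem, the condition $x\cdot\nu\ne0$ holds for almost every position of a given object.

## 3. Phantom Examples

Three phantoms can be analyzed exactly. We take $k=1$ and assume that each lies inside $\Omega_A$. For $0<\rho<1$, Abel inversion shows that the radial function

$$h_\rho(x)=\frac2\pi\arcsin\sqrt{\frac{\rho^2-|x|^2}{1-|x|^2}}\quad(|x|<\rho),\qquad h_\rho(x)=0\quad(|x|\ge\rho), \tag{25}$$

has $Rh_\rho=2\sqrt{1-s^2}-2\sqrt{1-\rho^2}$ for $|s|<\rho$. It therefore has the same differential data there as the indicator of the unit disk. It decreases with $|x|$, and its integral along a radius is $1-\sqrt{1-\rho^2}$.

*The homogeneous disk.* Let $f=1_{\Omega_1}$ and $a<1$. Then $h_a$ is the unique whole-image TV minimizer. To see this, define

$$z(x)=\frac12\int_{0<x\cdot\theta<a}\theta\,d\theta=\Big(1-\sqrt{(1-a^2/|x|^2)_+}\Big)\frac x{|x|}.$$

The measure $\partial_sRh(\cdot,\theta)$ is the image of $\theta\cdot Dh$ under $x\mapsto x\cdot\theta$. Integrating the data over $0<s<a$ and over $\theta$ shows that every admissible $h$ satisfies

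$$\mathrm{TV}(h)\ge-\int z\cdot dDh=2\pi\big(1-\sqrt{1-a^2}\big)=\mathrm{TV}(h_a). \tag{26}$$

Since $|z|<1$ for $|x|>a$, equality forces $h=0$ there. Then $R(h-h_a)=c(\theta)1_{|s|<a}$. Almost every projection of the compactly supported $L^2$ function $h-h_a$ lies in $H^{1/2}$, so $c=0$ and $h=h_a$.

Thus the reconstruction moves the entire specimen into the ROI. For $a=\frac12$, its value at the center is $\frac13$ instead of $1$. With attenuation data, the same argument with $z=x/|x|$ gives $\mathrm{TV}(h)\ge2\pi$, and the true disk is a minimizer. So Theorem 4 does require differential data.

*An elliptical outline.* Let $f=f_0+c1_E$, where $E$ is an open ellipse containing $\overline{\Omega}_a$, $c\ne0$, and $|Df_0|(\partial E)=0$. The Shepp-Logan phantom has this form. Let $\Theta$ be an affine map of $\Omega_1$ onto $E$, and choose $\rho<1$ with $\Omega_a\subset\Theta(\Omega_\rho)$.

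An affine map multiplies line integrals by a factor depending only on the direction. Hence $h=f_0+c\,h_\rho\circ\Theta^{-1}$ has the same data as $f$. The superlevel sets of $h_\rho\circ\Theta^{-1}$ are scaled copies of $E$, so the coarea formula gives

$$\mathrm{TV}(h)\le\mathrm{TV}(f)-|c|\sqrt{1-\rho^2}\;\mathcal H^1(\partial E). \tag{27}$$

The phantom is therefore not a minimizer for any interior ROI, however large. By the proof of Corollary 2, every minimizer is wrong in every open subset of the ROI.

*A disk with a rippled edge.* For $p>\frac12$ and any $\varepsilon>0$, let $f_p$ be the indicator of

$$\{x:\ x_1^2+(x_2-\varepsilon\Phi_p(x_1))^2<1\}.$$

Its boundary consists of two absolutely continuous graphs. By Lusin approximation and Lemmas 1 and 4, it is rough almost everywhere for $p\le1$ and tame almost everywhere for $p>1$. For $\frac12<p\le1$, Theorem 2 shows that $f_p$ is recovered exactly from every ROI. For $p>1$ and almost every position of the phantom, Theorem 4 shows that the reconstruction tends to zero as the ROI shrinks.

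## 4. Discussions and Conclusion

We have characterized the edges of BV null functions of the interior problem and applied the characterization to whole-image TV minimization. The mechanism is a gap between two kinds of summability. On a $C^1$ curve, the flatness numbers are square summable over scales almost everywhere. But a ripple of size $\beta$ is seen to first order by oblique rays, and cancelling it costs variation of order $\beta$ at its own scale. A jump can therefore be hidden at finite cost only if the numbers themselves are summable. This part of Theorem 1 uses only an open set of measured lines through the point, so it also applies to limited-angle and exterior data. All four theorems cover the second-derivative data mentioned at the end of [1].

Some questions remain. We have not decided the borderline case $|x\cdot\nu|=a$, although on a given edge set it has zero length for all but countably many $a$. For a fixed ROI, the condition in Theorem 2 is sufficient for exact recovery, and we do not claim that it is necessary. Finally, our results concern exact data in the continuum. Roughness involves arbitrarily small scales, and we give no estimates for noise or for a fixed pixel grid. For specimens with smooth outlines, Section 3 shows that the restriction of TV to the ROI is an essential hypothesis of the earlier exactness theorems, and an algorithm that relies on them must retain it.
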